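# Best contraction rates of mixtures of stationary Gaussian priors, at a given function and over Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local multi-resolution projection estimator, with one data-driven resolution level for the whole domain, is near minimax over Besov spaces on which linear estimators are optimal [15]. We ask whether a far richer form of global tuning, learning the entire kernel of a stationary Gaussian prior, can reach spatially inhomogeneous functions. We consider Gaussian regression on $[0,1]^d$ with a design density bounded above and below, and measure posterior contraction in $\mathbb L_2$-norm.

We first bound the contraction of any mixture of centred Gaussian priors from below by the ideal risk of its best component, with no condition on the hyperprior (Theorem 2.1). For stationary components, this gives the best possible rate at each $f\ne0$ that vanishes near the boundary and has some positive Sobolev smoothness. The rate is $(\sum_\nu\min(|c_\nu|^2,1/n))^{1/2}$, where the $c_\nu$ are the Fourier coefficients of $f$. One sequence of priors attains it at all such $f$, up to $\sqrt{\log n}$ (Theorem 2.3). Over a ball of $B^s_{\tau,q}$ with $s'=s-d(1/\tau-1/2)_+>0$, the best rate is exactly the linear rate $n^{-s'/(2s'+d)}$ (Theorem 2.4).

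Up to logarithms, the lower bounds extend to plug-in posteriors whose kernel has polynomially bounded variance. They hold function by function if the amplitude is fitted by marginal likelihood (Theorem 2.5). They hold over Besov balls for every selection rule if the spectral width is also polynomially bounded (Theorem 2.6).

AMS SUBJECT CLASSIFICATIONS: Primary 62G08, 62G20; Secondary 62F15, 60G15.

KEY-WORDS: Nonparametric regression; Random design; Spatial adaptation; Stationary Gaussian process; Besov spaces

## 1 Introduction

### 1.1 The regression problem

The data $\mathcal D_n$ consist of $n$ independent pairs $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\sigma\xi_i. \tag{1}$$

The $X_i$ have an unknown density $\mu$ on $\mathcal E=[0,1]^d$. The $\xi_i$ are standard normal and independent of the design, and $\sigma>0$ is known. We use the design assumption of [14, 15].

(**CS1**) $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$ on $\mathcal E$.

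The symbol $\|\cdot\|$ denotes the norm of $\mathbb L_2=\mathbb L_2(\mathcal E,dx)$, which is then equivalent to that of $\mathbb L_2(\mathcal E,\mu)$.

Monnier [15] studies the local multi-resolution projection estimator of [14], with a single resolution level selected by Lepski's method. He obtains near minimax rates in $\mathbb L_p$, $2\le p<\infty$, over $B^s_{\tau,q}$ for $\tau\ge p$. He argues that this range cannot be enlarged, because linear estimators are sub-optimal beyond it.

A smoother tuned on the data is no longer linear, however. This raises the question of what global tuning can achieve, that is, tuning which treats all locations alike. We take $p=2$ and let the data choose a whole translation-invariant covariance kernel. The tuning parameter is then infinite-dimensional, so counting the candidate smoothers gives no information.

Our first two results need only one property of the model. Let $\mathbb P_f$ be the law of $\mathcal D_n$, and let $p_f>0$ be its density.

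(**KL**) $\mathrm{KL}(\mathbb P_f,\mathbb P_g)\le\kappa n\|f-g\|^2$ for all $f,g\in\mathbb L_2$.

In model (1), this holds with $\kappa=\mu_{\max}/(2\sigma^2)$. It also holds in the white noise model, with $\kappa=1/2$, and in binary classification with log-odds $f$, with $\kappa=\mu_{\max}/8$.

### 1.2 Construction of the posteriors

Write $e_\omega(x)=e^{2\pi i\omega\cdot x}$. A *stationary kernel* is a function $k=\int e_\omega\,\Lambda(d\omega)$, where the spectral measure $\Lambda$ is a finite symmetric positive measure on $\mathbb R^d$. It defines the trace-class operator $Kh(x)=\int_{\mathcal E}k(x-y)h(y)\,dy$ and the Gaussian law $N(0,K)$ on $\mathbb L_2$.

A *stationary mixture* is a prior

$$\Pi=\int N(0,K_\theta)\,\pi(d\theta), \tag{2}$$

where $(k_\theta)$ is any measurable family of stationary kernels and $\pi$ is any probability measure. Both may depend on $n$, and even on $f$, but not on the data. Examples include:

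- random amplitudes, length scales and smoothness [22];
- random linear maps of the inputs, and random additive structures;
- spectral mixtures with any number of components [23].

The posterior is

$$\Pi(B\mid\mathcal D_n)=\frac{\int_B(p_g/p_f)\,\Pi(dg)}{\int(p_g/p_f)\,\Pi(dg)}.$$

Here $g(x)$ is a jointly measurable version of evaluation. Since the design has a density, the choice of version almost surely does not matter. Priors $\Pi_n$ *contract at rate* $\varepsilon_n$ at $f$ if $\mathbb E_f\Pi_n(\|g-f\|>C_n\varepsilon_n\mid\mathcal D_n)\to0$ for every $C_n\to\infty$.

One may instead select a single kernel $k$ from the data. Put

$$\mathbf K=(k(X_i-X_j))_{i,j},\qquad \mathbf k_x=(k(x-X_i))_i,\qquad \mathbf a=(\mathbf K+\sigma^2I)^{-1}Y.$$

The *plug-in posterior* $\Pi_k(\cdot\mid\mathcal D_n)$ is the usual Gaussian posterior. Its mean and variance are

$$\bar f_k(x)=\mathbf k_x^\top\mathbf a,\qquad v_k(x)=k(0)-\mathbf k_x^\top(\mathbf K+\sigma^2I)^{-1}\mathbf k_x.$$

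With $V_k=\int_{\mathcal E}v_k$, its risk is

$$\mathcal R(k,f)=\int\|g-f\|^2\,\Pi_k(dg\mid\mathcal D_n)=\|\bar f_k-f\|^2+V_k.$$

## 2 Results

Castillo [5] gave lower bounds on contraction for a single Gaussian prior. In the white noise model, Agapiou and Wang [2, Theorem 4.1] showed that no sequence of Gaussian priors beats the linear rate of [9] uniformly over Besov bodies. Giordano, Ray and Schmidt-Hieber [11] proved a related result for generalized additive functions. The last two proofs use the linearity of the posterior mean, which a hyperprior destroys.

For tuned priors, the lower bounds we know of either restrict the size of the hyperparameter set [18] or concern particular hierarchies [17]. Some restriction is necessary: Laplace wavelet priors are Gaussian mixtures, and they do adapt to inhomogeneous functions [1]. For mixtures, stationarity will be our only restriction.

Theorem 2.1 is a converse to the usual oracle inequalities, and does not involve stationarity. For a covariance operator $K$ and $t>0$, define the ideal risk

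$$R_t(K,f)=\|(I+tK)^{-1}f\|^2+\operatorname{tr}K(I+tK)^{-1}.$$

This is the squared bias plus the posterior variance of $N(0,K)$ under white noise of level $t^{-1/2}$.

**Theorem 2.1.** *Assume* (**KL**). *Let $\Pi$ be a mixture (2) of arbitrary centred Gaussian laws on $\mathbb L_2$. Let $f\in\mathbb L_2$, $T>0$ and $0<R\le\inf_\theta R_T(K_\theta,f)$. Then*

$$\mathbb E_f\,\Pi\big(\|g-f\|^2\le R/4\mid\mathcal D_n\big)\le\frac{4\kappa n}{T}+\frac{32}{TR}.$$

The bound is informative when $T$ is a large multiple of $n$ and $R$ is well above the parametric level $1/T$.

It remains to bound $R_t(K,f)$ over all stationary kernels. Their restrictions to a cube have no common eigenbasis, so we work with the translates of $f$. Fix $\eta\in\{1/2,1/3,\dots\}$, put $U=[0,\eta]^d$ and $\mathcal E_\eta=[0,1-\eta]^d$, and define

$$\Phi_t(f)=\inf_F\Big\{\frac{\dim F}{t}+\frac1{|U|}\int_U\operatorname{dist}^2\big(f(\cdot+u),F\big)\,du\Big\}.$$

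The infimum is over finite-dimensional subspaces of $\mathbb L_2(\mathcal E_\eta)$, and distances are taken in that space. Equivalently, $\Phi_t(f)=\sum_j\min(s_j^2,1/t)$, where the $s_j$ are the singular values of the Hankel kernel $|U|^{-1/2}f(x+u)$. We also need the ideal risk of [8] in the Fourier basis,

$$\mathcal I_t(f)=\sum_{\nu\in\mathbb Z^d}\min\big(|c_\nu(f)|^2,1/t\big),\qquad c_\nu(f)=\int_{\mathcal E}f\,\overline{e_\nu}.$$

**Theorem 2.2.** *Assume* (**KL**). *For every stationary mixture $\Pi$, every $f\in\mathbb L_2$ and every $\delta\in(0,1]$,*

$$\mathbb E_f\,\Pi\big(\|g-f\|^2\le2^{-2d-3}\delta\,\Phi_n(f)\mid\mathcal D_n\big)\le4\kappa\delta+\frac{2^{2d+6}}{n\Phi_n(f)}.$$

*If $f$ vanishes outside $[\eta,1-\eta]^d$, then $\Phi_t(f)\ge\eta^d\,\mathcal I_t(f)$ for all $t>0$.*

Theorem 2.3 shows that this bound is sharp, one function at a time.

**Theorem 2.3.** *Consider model (1) under* (**CS1**). *Let $f\neq0$ vanish near the boundary of $\mathcal E$, and suppose that $\sum_\nu|\nu|^{2\alpha}|c_\nu(f)|^2<\infty$ for some $\alpha>0$. Put $\varepsilon_n=\mathcal I_n(f)^{1/2}$.*

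1. *For all stationary mixtures $\Pi_n$ and all $\delta_n\to0$, we have $\mathbb E_f\Pi_n(\|g-f\|\le\delta_n\varepsilon_n\mid\mathcal D_n)\to0$.*
2. *Some stationary Gaussian priors, depending on $f$, contract at rate $\varepsilon_n$ at $f$.*
3. *There are stationary mixtures $\Pi_n^*$, depending only on $n$ and $d$, which contract at rate $\varepsilon_n\sqrt{\log n}$ at every such $f$.*

For these functions, Bayesian learning of a stationary kernel thus has the power of Fourier thresholding, up to a logarithm. A rate $n^{-\beta}$ with $0<\beta<1/2$ is attainable at $f$ if and only if $\#\{\nu:|c_\nu(f)|>x\}=O(x^{4\beta-2})$ as $x\to0$. For example, the best rate at the indicator of $[1/4,3/4]$ is $n^{-1/4}$, even with a hyperprior designed for that function.

We turn to the ball $B^s_{\tau,q}(\mathcal E,M)$ of radius $M>0$, where $\tau,q\in(0,\infty]$. Put

$$s'=s-d(1/\tau-1/2)_+,\qquad r_n=n^{-s'/(2s'+d)}.$$

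**Theorem 2.4.** *Consider model (1) under* (**CS1**), *and assume $s'>0$.*

1. *There are $f_n\in B^s_{\tau,q}(\mathcal E,M)$ such that, for all stationary mixtures $\Pi_n$ and all $\delta_n\to0$,*
$$\mathbb E_{f_n}\Pi_n\big(\|g-f_n\|\le\delta_nr_n\mid\mathcal D_n\big)\to0.$$
*If $\tau\le2$ and $q=\infty$, one function serves for all $n$, and it is $C^\infty$ except at a single point.*
2. *Some stationary Gaussian priors contract at rate $r_n$ uniformly over $B^s_{\tau,q}(\mathcal E,M)$.*

For $s>d/\tau$, the minimax rate is $n^{-s/(2s+d)}$, at least up to logarithms [9, 19]. In that range, stationary mixtures can therefore be near minimax if and only if $\tau\ge2$. This is the domain found in [15] for $p=2$.

They also suffer the full curse of dimensionality on compositional functions. For $s=1$ and $\tau=\infty$, our $f_n$ have the form $h_n(\sum_l(x_l-\frac12)^2)$, with $h_n$ bounded by one and 1-Lipschitz. They lie in the generalized additive class of [11], whose minimax rate is $n^{-1/3}$ up to logarithms. On this class, no stationary mixture contracts faster than $n^{-1/(2+d)}$. In [11], that bound was obtained for Gaussian wavelet series priors, and the weaker bound $n^{-(2+d)/(4+4d)}$ for a general single Gaussian prior.

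The last two theorems concern plug-in posteriors. By Lemma 3.2, such a posterior gives mass at most $\sqrt{e\delta}$ to $\{\|g-f\|^2<\delta\mathcal R(k,f)\}$. A lower bound on $\mathcal R$ is therefore a lower bound on contraction. Up to a constant, the log marginal likelihood is

$$\mathcal L(k)=-\tfrac12Y^\top(\mathbf K+\sigma^2I)^{-1}Y-\tfrac12\log\det(\mathbf K+\sigma^2I).$$

**Theorem 2.5.** *Let $X_1,\dots,X_n\in\mathcal E$, $Y\in\mathbb R^n$ and $\sigma>0$ be arbitrary, and put $t=n/\sigma^2$. Let $k$ be a stationary kernel with $\frac{d}{dx}\mathcal L(xk)|_{x=1}\le0$. Then, for every $f\in\mathbb L_2$,*

$$\mathcal R(k,f)\ge\frac{c\,\Phi_t(f)}{\log^d(e+tk(0))},$$

*where $c>0$ depends only on $d$.*

The condition holds whenever $k$ locally maximizes $\mathcal L$ over a family closed under multiplication by positive constants. The statement is deterministic, so $\sigma$ may also be estimated.

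To treat arbitrary rules, including Lepski's method and cross-validation, fix $A\ge1$. Let $\mathcal K_n(A)$ be the set of all stationary kernels with

$$k(0)\le n^A,\qquad\Lambda(|\omega|_\infty>n^A)\le n^{-2}.$$

**Theorem 2.6.** *Consider model (1) under* (**CS1**), *and assume $s'>0$. There are $c>0$ and $f_n\in B^s_{\tau,q}(\mathcal E,M)$ such that, with $\mathbb P_{f_n}$-probability tending to one,*

$$\inf_{k\in\mathcal K_n(A)}\mathcal R(k,f_n)\ge\frac{c\,r_n^2}{(\log n)^{d+1}}.$$

All our lower bounds concern the posterior distribution, and we make no claim about its mean alone. They carry over to $\mathbb L_p$-norms with $p>2$, where we do not claim that they are sharp.

## 3 Proofs

**Remark 3.1.** The constants in $\lesssim$ and $\asymp$ never depend on $n$, on the prior or on the kernel. In the proof of Theorem 2.3 they may depend on $f$. Euclidean norms are written $|\cdot|$. For a prior $\Pi$ and the function $f$ at hand, we put

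$$Z_\Pi(t)=\int e^{-t\|g-f\|^2/2}\,\Pi(dg).$$

### 3.1 Proof of Theorem 2.1

We compare the prior mass of a ball with the denominator of the posterior, as in [4, 5]. Both are expressed through $Z_\Pi$, which is linear in $\Pi$. An inequality valid for each component therefore passes to any mixture.

*Proof of Theorem 2.1.* Let $Z_\theta$ correspond to $N(0,K_\theta)$. By Lemma 3.2,

$$\log\frac{Z_\theta(T)}{Z_\theta(T/2)}=-\frac12\int_{T/2}^TR_t(K_\theta,f)\,dt\le-\frac{TR}4.$$

Integrating against $\pi$ gives $Z_\Pi(T)\le e^{-TR/4}Z_\Pi(T/2)$. The ball $B=\{\|g-f\|^2\le R/4\}$ thus satisfies

$$\Pi(B)\le e^{TR/8}Z_\Pi(T)\le e^{-TR/8}Z_\Pi(T/2).$$

Apply Lemma 3.1 with $t=T/2$ and $x=TR/16$. Outside an event of probability at most $4\kappa n/T+16/(TR)$, the denominator of the posterior is at least $e^{-TR/16}Z_\Pi(T/2)$. The numerator has expectation at most $\Pi(B)$. Hence

$$\mathbb E_f\Pi(B\mid\mathcal D_n)\le\frac{4\kappa n}T+\frac{16}{TR}+e^{-TR/16}.$$

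We conclude with $e^{-y}\le1/y$. □

### 3.2 Useful results for the proof of Theorem 2.1

The first lemma is a form of the variational lower bound on the marginal likelihood; see for instance [24].

**Lemma 3.1.** *Assume* (**KL**). *For every prior $\Pi$ and all $t,x>0$,*

$$\mathbb P_f\Big(\int\frac{p_g}{p_f}\,\Pi(dg)<e^{-x}Z_\Pi(t)\Big)\le\max\Big(\frac{2\kappa n}t,\frac1x\Big).$$

*Proof.* Define

$$Q(dg)=\frac{e^{-t\|g-f\|^2/2}}{Z_\Pi(t)}\,\Pi(dg),\qquad\rho=\int\|g-f\|^2\,Q(dg),\qquad W=\int\Big(\log\frac{p_f}{p_g}\Big)_+Q(dg).$$

Note that $\rho<\infty$. Jensen's inequality gives

$$\int\frac{p_g}{p_f}\,\Pi(dg)\ge Z_\Pi(t)\,e^{t\rho/2-W}.$$

The negative part of $\log(p_f/p_g)$ is at most $p_g/p_f$, whose expectation is one. Hence $\mathbb E_fW\le\kappa n\rho+1$. The event of the lemma forces $W>t\rho/2+x$. By Markov's inequality, its probability is at most $(\kappa n\rho+1)/(t\rho/2+x)$, which is at most the stated maximum. □

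**Lemma 3.2.** *Let $\Pi=N(m,K)$. Then $-2(\log Z_\Pi)'(t)=R_t(K,f-m)$, and this is non-increasing in $t$. Moreover, with $S=\int\|g-f\|^2\,\Pi(dg)$, we have $\Pi(\|g-f\|^2<\delta S)\le\sqrt{e\delta}$ for all $\delta>0$.*

*Proof.* Take an orthonormal eigenbasis of $K$, with eigenvalues $\lambda_j\ge0$. Let $b_j$ be the coordinates of $f-m$. Then

$$Z_\Pi(t)^{-2}=\prod_j(1+t\lambda_j)\exp\Big(\frac{tb_j^2}{1+t\lambda_j}\Big). \tag{3}$$

The logarithmic derivative of this product is

$$\sum_j\frac{\lambda_j}{1+t\lambda_j}+\sum_j\frac{b_j^2}{(1+t\lambda_j)^2},$$

which proves the first claim.

Each factor in (3) is at least $1+t\lambda_j+tb_j^2$, so $Z_\Pi(t)\le(1+tS)^{-1/2}$. The probability in the second claim is at most $e^{t\delta S/2}Z_\Pi(t)$. If $S>0$, take $t=1/(\delta S)$. If $S=0$, the probability is zero. □

### 3.3 Proof of Theorem 2.2

*Proof of Theorem 2.2.* Take $T=n/\delta$. The definition of $\Phi$ gives $\Phi_T(f)\ge\delta\Phi_n(f)$. We may assume $\Phi_n(f)>0$. By Proposition 3.1, Theorem 2.1 applies with $R=2^{-2d-1}\delta\,\Phi_n(f)$, and this gives the first statement. The second is Lemma 3.3. □

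### 3.4 Useful results for the proof of Theorem 2.2

**Proposition 3.1.** *For every stationary kernel, every $f\in\mathbb L_2$ and every $t>0$,*

$$\Phi_t(f)\le2^{2d+1}R_t(K,f).$$

*Proof.* Let $b=(I+tK)^{-1}f$, extended by zero to $\mathbb R^d$. Then $f=b+t\,k*b$ on $\mathcal E$.

Let $\widetilde K$ be the operator with kernel $k(x-y)$ on $\mathbb L_2(\mathcal W)$, where $\mathcal W=[-1,1]^d$. For $u\in U$, the function $b_u=b(\cdot+u)$ is supported in $\mathcal W$. Convolution commutes with translation, so

$$f(\cdot+u)=b_u+t\widetilde Kb_u\quad\text{on }\mathcal E_\eta.$$

Let $F$ be the span of the eigenfunctions of $\widetilde K$ with eigenvalue above $1/t$. Then $t\widetilde Kb_u$ lies within distance $\|b\|$ of $F$ in $\mathbb L_2(\mathcal W)$. Restricting to $\mathcal E_\eta$, we get

$$\operatorname{dist}\big(f(\cdot+u),F|_{\mathcal E_\eta}\big)\le2\|b\|\qquad\text{for all }u\in U.$$

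To bound $\dim F$, split $\mathcal W$ into $2^d$ translates of $\mathcal E$. By stationarity, each diagonal block of $\widetilde K$ is unitarily equivalent to $K$. By the Cauchy–Schwarz inequality, $\widetilde K$ is at most $2^d$ times its block-diagonal part. If $\lambda_j$ are the eigenvalues of $K$, the min-max principle gives

$$\dim F\le2^d\,\#\{j:t\lambda_j>2^{-d}\}\le2^d(2^d+1)\sum_j\frac{t\lambda_j}{1+t\lambda_j}.$$

Therefore $\Phi_t(f)\le4\|b\|^2+2^d(2^d+1)\operatorname{tr}K(I+tK)^{-1}\le2^{2d+1}R_t(K,f)$. □

The next lemma uses the averaging argument of Ismagilov [12].

**Lemma 3.3.** *If $f$ vanishes outside $[\eta,1-\eta]^d$, then $\mathcal I_t(f)\le\eta^{-d}\Phi_t(f)$.*

*Proof.* Identify $\mathcal E$ with the torus. For $u\in U$, the periodic translate $f(\cdot+u)$ vanishes outside $\mathcal E_\eta$.

Given $F\subset\mathbb L_2(\mathcal E_\eta)$, extend its elements by zero. Let $F'$ be the complex span of their translates by the $\eta^{-d}$ points of $\eta\mathbb Z^d/\mathbb Z^d$. Then $\dim F'\le\eta^{-d}\dim F$, and

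$$\int_{\mathcal E}\operatorname{dist}^2(f(\cdot+v),F')\,dv\le\frac1{|U|}\int_U\operatorname{dist}^2(f(\cdot+u),F)\,du.$$

Let $P$ be the orthogonal projector onto $F'$, and put $y_\nu=\|Pe_\nu\|^2\in[0,1]$. Then $\dim F'=\sum_\nu y_\nu$. By orthogonality in $v$, the left side above equals $\sum_\nu|c_\nu(f)|^2(1-y_\nu)$. It remains to note that

$$y_\nu/t+(1-y_\nu)|c_\nu(f)|^2\ge\min(|c_\nu(f)|^2,1/t).\qquad\square$$

### 3.5 Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* A non-zero trigonometric polynomial cannot vanish on an open set. So $f$ has infinitely many non-zero coefficients, and $n\varepsilon_n^2\to\infty$. Part 1 follows from Theorem 2.2, with $\eta$ small enough and $\delta=2^{2d+3}\eta^{-d}\delta_n^2$.

For a finite symmetric set $S\subset\mathbb Z^d$, let $F_S$ be the space of real trigonometric polynomials with spectrum in $S$. Let $\Pi_S$ be the standard Gaussian law on $F_S\subset\mathbb L_2$. It has the stationary kernel $\sum_{\nu\in S}e_\nu$.

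Put $S_n=\{\nu:|c_\nu(f)|^2>1/n\}$, and let $f^\circ$ be the projection of $f$ onto $F_{S_n}$. The smoothness assumption gives

$$\varepsilon_n^2=\frac{|S_n|}n+\|f-f^\circ\|^2\lesssim n^{-\gamma},\qquad\max_{\nu\in S_n}|\nu|\lesssim n^{1/(2\alpha)}, \tag{4}$$

with $\gamma=2\alpha/(2\alpha+d)$. For the first bound, split the sum defining $\mathcal I_n(f)$ at $|\nu|=n^{1/(2\alpha+d)}$.

**Part 2.** Apply Lemma 3.4 to an orthonormal basis $\phi$ of $F_{S_n}$, with $\theta_0\cdot\phi=f^\circ$. Since $|\phi(x)|^2=|S_n|$, we may take $B=m=|S_n|\lesssim n^{1-\gamma}$. The exceptional probability tends to zero, and the risk bound is of order $\varepsilon_n^2$. Markov's inequality concludes.

**Part 3.** We use a complexity prior, as is customary in sparse regression [6]. Let $n\ge3$ and $w(S)=\sum_{\nu\in S}\log(n+|\nu|_\infty)$. Define

$$\Pi_n^*\propto\sum_Se^{-(5d+10)w(S)}\,\Pi_S,$$

where $S$ ranges over the symmetric subsets of $\Gamma_n=\{\nu:|\nu|_\infty\le n^{\log n}\}$. We have $|S|\log n\le w(S)$ and

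$$\sum_Se^{-(d+1)w(S)}\le\prod_\nu\big(1+(n+|\nu|_\infty)^{-d-1}\big)\lesssim1. \tag{5}$$

We work with the posterior of the pair $(S,g)$. The normalizing constant of $\Pi_n^*$ cancels, and we omit it.

*Numerator.* Given the design, let $P_S$ project $\mathbb R^n$ onto $\{(h(X_i))_i:h\in F_S+\mathbb Rf\}$. Then $\mathbb Ee^{|P_S\xi|^2/4}\le2^{(|S|+1)/2}\le2e^{w(S)}$. By (5) and a union bound, with probability $1-O(1/n)$,

$$|P_S\xi|^2\le4(d+2)w(S)+4\log n\qquad\text{for all }S.$$

For $g\in F_S$, put $z=\sigma^{-1}((g-f)(X_i))_i$. Then

$$\log(p_g/p_f)=\langle z,\xi\rangle-|z|^2/2\le|P_S\xi|^2-|z|^2/4.$$

On the above event, by (5) again, the pairs with $w(S)+|z|^2/4>y$ contribute $O(n^4e^{-y})$ to the numerator.

*Denominator.* For large $n$, (4) gives $S_n\subset\Gamma_n$ and $w(S_n)\lesssim n\varepsilon_n^2\log n$. By (3),

$$-2\log Z_{\Pi_{S_n}}(t)\le|S_n|\log(1+t)+\|f\|^2+t\|f-f^\circ\|^2.$$

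Apply Lemma 3.1 to $\Pi_{S_n}$, with $t=n\log n$ and $x=\log n$. With probability tending to one, the denominator is at least $\exp(-C_1n\varepsilon_n^2\log n)$ for some constant $C_1$.

Since $n\varepsilon_n^2\to\infty$, the posterior mass of the pairs satisfying

$$w(S)+|z|^2/4\le(C_1+1)\,n\varepsilon_n^2\log n \tag{6}$$

tends to one in probability.

*Passage to the $\mathbb L_2$-norm.* Under (6), the function $h=g-f^\circ$ has $O(n^{1-\gamma})$ frequencies, all in $\Gamma_n$. Write $\mu$ as a mixture in which the uniform density has weight $\mu_{\min}$. With probability tending to one, at least $\mu_{\min}n/2$ design points come from that component.

Proposition 4.2 applies to these points, because $\log|\Gamma_n|\lesssim\log^2n$. Thus, with probability tending to one, all such $h$ satisfy

$$n\|h\|^2\lesssim\sum_ih(X_i)^2\le2\sigma^2|z|^2+2\sum_i(f-f^\circ)(X_i)^2.$$

By Markov's inequality, the last sum is at most $n\varepsilon_n^2\log n$ with probability tending to one. Then (6) implies $\|g-f\|^2\lesssim\varepsilon_n^2\log n$. □

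*Proof of Theorem 2.4.* Part 1 follows from Lemma 3.5 and Theorem 2.2 with $\eta=1/4$, since $nr_n^2\to\infty$.

For part 2, fix an integer $b>\max(s',d/2)$ and put $L=\lceil n^{1/(2s'+d)}\rceil$. Consider the stationary kernel

$$k=\sum_{|\nu|_\infty\le L}\lambda_\nu e_{\nu/2},\qquad\lambda_\nu=n^{-1}L^{2b}(1+|\nu|^2)^{-b}.$$

In terms of sines and cosines, the prior is the law of $\theta\cdot\phi$, with $\theta$ standard normal in dimension $m=(2L+1)^d$. If $h=\theta\cdot\phi=\sum_\nu h_\nu e_{\nu/2}$, then

$$|\theta|^2=\sum_\nu\frac{|h_\nu|^2}{\lambda_\nu}\gtrsim nL^{-2b}\|h\|^2_{H^b(\mathcal E)}.$$

Sobolev's inequality on cubes of side $1/L$ gives

$$\sup_{\mathcal E}h^2\lesssim L^d\big(\|h\|^2+L^{-2b}\|h\|_{H^b(\mathcal E)}^2\big).$$

So Lemma 3.4 applies with $B\lesssim L^d$, and its exceptional probability tends to zero.

Let $\theta_0\cdot\phi$ be the Fourier sum over $|\nu|_\infty\le L$ of the extension of $f$ given by Lemma 4.1. Then $\|f-\theta_0\cdot\phi\|^2\lesssim L^{-2s'}$. Summing over dyadic shells and using $b>s'$ gives $|\theta_0|^2\lesssim nL^{-2s'}$. The risk bound is therefore of order $L^{-2s'}+L^d/n\asymp r_n^2$, uniformly over the ball. □

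### 3.6 Useful results for the proofs of Theorems 2.3 and 2.4

**Lemma 3.4.** *Consider model (1) under* (**CS1**). *Let $\Pi$ be the law of $\theta\cdot\phi$, where $\theta\sim N(0,I_m)$ and $\phi:\mathcal E\to\mathbb R^m$ is continuous. Suppose that, for some $B\ge1$,*

$$\sup_{\mathcal E}(\theta\cdot\phi)^2\le B\big(\|\theta\cdot\phi\|^2+|\theta|^2/n\big)\qquad\text{for all }\theta.$$

*Then there is an event $\Omega$, depending only on the design and of probability at least $1-me^{-cn/B}$, such that for all $f$ and $\theta_0$,*

$$\mathbb E_f\Big[\mathbf 1_\Omega\int\|g-f\|^2\,\Pi(dg\mid\mathcal D_n)\Big]\lesssim\|f-\theta_0\cdot\phi\|^2+\frac{|\theta_0|^2+m}n.$$

*The constants depend only on $\sigma$, $\mu_{\min}$ and $\mu_{\max}$.*

*Proof.* Put $\phi_i=\phi(X_i)$ and

$$J=I+n\int_{\mathcal E}\phi\phi^\top,\qquad G=I+\sigma^{-2}\sum_i\phi_i\phi_i^\top.$$

The matrices $J^{-1/2}(I/n+\sigma^{-2}\phi_i\phi_i^\top)J^{-1/2}$ have norm $O(B/n)$. The sum of their expectations is at least $c_0I$, with $c_0=\min(1,\mu_{\min}/\sigma^2)$. By Proposition 4.1, the event $\Omega=\{G\succeq c_0J/2\}$ has the required probability.

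The posterior of $\theta$ is $N(\bar\theta,G^{-1})$. With $r=f-\theta_0\cdot\phi$,

$$G(\bar\theta-\theta_0)=\Big(-\theta_0+\sigma^{-2}\sum_ir(X_i)\phi_i\Big)+\sigma^{-1}\sum_i\xi_i\phi_i=:v+v'.$$

The Cauchy–Schwarz inequality gives $v^\top G^{-1}v\le|\theta_0|^2+\sigma^{-2}\sum_ir(X_i)^2$. Given the design, $v'$ is centred with covariance at most $G$. Hence

$$\mathbb E_f\int(\theta-\theta_0)^\top G(\theta-\theta_0)\,\Pi(d\theta\mid\mathcal D_n)\le|\theta_0|^2+\sigma^{-2}n\mu_{\max}\|r\|^2+2m.$$

On $\Omega$, the integrand is at least $c_0n\|(\theta-\theta_0)\cdot\phi\|^2/2$. The triangle inequality concludes. □

**Lemma 3.5.** *Assume $s'>0$. For all large $T$, there is $f_T\in B^s_{\tau,q}(\mathcal E,M)$, supported in $[1/4,3/4]^d$, with*

$$\mathcal I_T(f_T)\asymp\|f_T\|^2\asymp r_T^2.$$

*If $\tau\le2$, there is also $f^*\in B^s_{\tau,\infty}(\mathcal E,M)$, supported in the same cube and smooth except at one point, with $\mathcal I_T(f^*)\gtrsim r_T^2$ for all large $T$.*

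*Proof.* Let $x_0$ be the centre of $\mathcal E$. The functions below have bounded Besov norms, so multiplying them by a small constant puts them in the ball. Note that $\mathcal I_T(f)\le\|f\|^2$ for every $f$.

**Case where $\tau\le2$.** Take $\psi\in C_c^\infty((-\frac14,\frac14)^d)$ with $\hat\psi\ge0$ and $\hat\psi(0)>0$. Put

$$\psi_j=2^{-j(s-d/\tau)}\psi(2^j(\cdot-x_0)),\qquad f^*=\sum_{j\ge0}\psi_j.$$

For an integer $r>s$, the modulus of smoothness satisfies $\omega_r(\psi_j,h)_\tau\lesssim2^{-js}\min(1,(2^jh)^r)$. So the $\psi_j$ are bounded in $B^s_{\tau,q}$. Summing these bounds to the power $\min(\tau,1)$ shows that $f^*\in B^s_{\tau,\infty}$. The series converges in $\mathbb L_2$, because $\|\psi_j\|\asymp2^{-js'}$, and it is locally finite away from $x_0$. Moreover,

$$c_\nu(\psi_j)=\overline{e_\nu(x_0)}\,2^{-j(s'+d/2)}\,\hat\psi(2^{-j}\nu).$$

Choose $2^j\asymp T^{1/(2s'+d)}$ and $f_T=\psi_j$. Then at least a constant times $2^{jd}$ coefficients have squared modulus of order $1/T$. Hence $\mathcal I_T(f_T)\gtrsim2^{jd}/T\asymp r_T^2$. The phases do not depend on $j$, so $|c_\nu(f^*)|\ge|c_\nu(\psi_j)|$, and the bound also holds for $f^*$.

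**Case where $\tau>2$.** Here $s'=s$. Take a non-zero $\chi\in C_c^\infty((0,\frac1{16}))$ and $N=T^{1/(2s+d)}$. Put

$$f_T(x)=N^{-s}\chi(|x-x_0|^2)\cos(N|x-x_0|^2).$$

Then $\omega_r(f_T,h)_\infty\lesssim N^{-s}\min(1,(Nh)^r)$, so the Besov norms are bounded. The Riemann–Lebesgue lemma gives $\|f_T\|^2\asymp N^{-2s}=r_T^2$.

The Fourier transform of $e^{\pm iN|x|^2}$ has constant modulus $(\pi/N)^{d/2}$, and that of $\chi(|x|^2)$ is integrable. Hence $|c_\nu(f_T)|^2\lesssim N^{-2s-d}=1/T$ for all $\nu$. This gives $\mathcal I_T(f_T)\gtrsim\|f_T\|^2$. □

### 3.7 Proofs of Theorems 2.5 and 2.6

From now on, $t=n/\sigma^2$ and $\ell_k=\log(e+tk(0))$. For $\nu\in\mathbb Z^d$, let $\mathcal O_\nu$ be the set of frequencies whose coordinates, rounded towards zero, give $\nu$. These cells partition $\mathbb R^d$, and satisfy $\mathcal O_{-\nu}=-\mathcal O_\nu$ and $\mathcal O_\nu\subset\nu+[-1,1]^d$. Define

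$$p_\nu=\min\big(1,t\Lambda(\mathcal O_\nu)\big),\qquad D_k=\sum_\nu p_\nu.$$

*Proof of Theorem 2.5.* Differentiating $\mathcal L(xk)$ at $x=1$ turns the hypothesis into

$$\mathbf a^\top\mathbf K\mathbf a\le\operatorname{tr}\mathbf K(\mathbf K+\sigma^2I)^{-1}.$$

With equality, this is MacKay's fixed-point equation [13]. Apply Lemma 3.7 to the empirical measure of the design, and then Lemma 3.6. This gives

$$\mathbf a^\top\mathbf K\mathbf a\lesssim\ell_k^dD_k\lesssim\ell_k^d\,tV_k.$$

Proposition 3.2 with $T=t$ now yields $\Phi_t(f)\lesssim\ell_k^d\,\mathcal R(k,f)$. All constants depend only on $d$. □

*Proof of Theorem 2.6.* Take $T=n\log n$, which exceeds $t$ for large $n$. Let $f=f_T$ be given by Lemma 3.5, and take $\eta=1/4$. Lemma 3.3 gives $\Phi_T(f)\gtrsim r_T^2$.

Let $k\in\mathcal K_n(A)$ and $z=\mathbf K\mathbf a/\sigma$. Taking the inner product of $(\mathbf K+\sigma^2I)\mathbf a=Y$ with $z/\sigma$, we get

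$$|z|^2+\mathbf a^\top\mathbf K\mathbf a=\sigma^{-1}\sum_iz_if(X_i)+\langle z,\xi\rangle.$$

On the event of Lemma 3.8, the Cauchy–Schwarz inequality therefore gives

$$\mathbf a^\top\mathbf K\mathbf a\lesssim\sum_if(X_i)^2+(1+D_k)\log^dn.$$

We have $\ell_k\lesssim\log n$. By Proposition 3.2 and Lemma 3.6, simultaneously for all $k\in\mathcal K_n(A)$,

$$r_T^2\lesssim\mathcal R(k,f)\log^dn+\frac{\log^dn}n+\frac1T\sum_if(X_i)^2.$$

The second term is $o(r_T^2)$. The third does not depend on $k$, and has expectation $O(r_T^2/\log n)$. With probability tending to one, both can be absorbed into the left side. Finally, $r_T^2\ge r_n^2/\log n$. □

### 3.8 Useful results for the proofs of Theorems 2.5 and 2.6

Lemma 3.6, Lemma 3.7 and Proposition 3.2 hold for arbitrary data, with constants depending only on $d$. The Cauchy–Schwarz inequality in $\mathbb L_2(\Lambda)$ gives, for all $\mathbf b\in\mathbb R^n$ and $h\in\mathbb L_2$,

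$$\Big\langle\sum_ib_ik(\cdot-X_i),h\Big\rangle^2\le\mathbf b^\top\mathbf K\mathbf b\ \langle Kh,h\rangle. \tag{7}$$

**Lemma 3.6.** *Every stationary kernel satisfies $D_k\lesssim tV_k$.*

*Proof.* We first check that, for some $C_0\ge1$ depending only on $d$,

$$\|K\|_{\mathrm{op}}\le C_0\sup_\nu\Lambda(\mathcal O_\nu). \tag{8}$$

Let $\chi\in C_c^\infty(\mathbb R^d)$ equal one on $\mathcal E$. For $h\in\mathbb L_2$ extended by zero, $\hat h=\hat h*\hat\chi$. Hence $|\hat h|^2\le\|\hat\chi\|_1\,(|\hat h|^2*|\hat\chi|)$. Integrating against $\Lambda$ and using the rapid decay of $\hat\chi$ proves (8).

Now scale $\Lambda$ down on each cell to obtain a symmetric measure $\Lambda'\le\Lambda$ with $\Lambda'(\mathcal O_\nu)=p_\nu/(2C_0t)$. Its kernel $k'$ and operator $K'$ satisfy

$$k'(0)=\frac{D_k}{2C_0t},\qquad\|K'\|_{\mathrm{op}}\le\frac1{2t}.$$

The posterior variance is monotone in the spectral measure, because

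$$v_k(x)=\min_{\mathbf b\in\mathbb R^n}\Big\{\int\Big|e_\omega(x)-\sum_ib_ie_\omega(X_i)\Big|^2\Lambda(d\omega)+\sigma^2|\mathbf b|^2\Big\}.$$

Therefore

$$v_k(x)\ge v_{k'}(x)\ge k'(0)-\sigma^{-2}\sum_ik'(x-X_i)^2.$$

By (7), $\|k'(\cdot-X_i)\|^2\le k'(0)\|K'\|_{\mathrm{op}}$. Integrating over $\mathcal E$ gives $V_k\ge k'(0)/2=D_k/(4C_0t)$. □

Let $F_\nu^L$ be the space of products of $e_\nu$ with complex polynomials of degree less than $L$. Its dimension is at most $L^d$. For $\omega\in\mathcal O_\nu$ and $L\ge47d$, Taylor's formula gives

$$\inf_{h\in F_\nu^L}\sup_{\mathcal E}|e_\omega-h|\le\frac{(2\pi d)^L}{L!}\le e^{-L}. \tag{9}$$

The next lemma bounds an effective dimension by a count of frequency cells. Related bounds appear in [3].

**Lemma 3.7.** *Let $m$ be a probability measure on $\mathcal E$, and let $K_m$ be the operator with kernel $k(x-y)$ on $\mathbb L_2(m)$. Then*

$$\operatorname{tr}\,tK_m(I+tK_m)^{-1}\lesssim\ell_k^dD_k.$$

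*Proof.* The operator under the trace is bounded above both by $I$ and by $tK_m$. Split the trace along a finite-dimensional subspace $F$ and its orthogonal complement. This bounds it by

$$\dim F+t\int\operatorname{dist}^2_{\mathbb L_2(m)}(e_\omega,F)\,\Lambda(d\omega).$$

Take $L=\lceil47d\,\ell_k\rceil$, and let $F$ be the sum of the $F_\nu^L$ over the cells with $p_\nu=1$. Then $\dim F\le L^dD_k$. If there are such cells, then $D_k\ge1$, and by (9) they contribute at most $tk(0)e^{-2L}\le1$ to the second term. The other cells contribute at most $\sum_{p_\nu<1}t\Lambda(\mathcal O_\nu)\le D_k$. □

**Proposition 3.2.** *For every stationary kernel, every $f\in\mathbb L_2$ and every $T\ge t$,*

$$\Phi_T(f)\lesssim\|\bar f_k-f\|^2+\ell_k^dV_k+\mathbf a^\top\mathbf K\mathbf a/T.$$

*Proof.* Put $b=(I+TK)^{-1}\bar f_k$, and apply (7) with $\mathbf b=\mathbf a$ and $h=(I+TK)^{-1}b$. Since $\lambda/(1+T\lambda)^2\le1/(4T)$ for $\lambda\ge0$,

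$$\|b\|^4=\langle\bar f_k,h\rangle^2\le\mathbf a^\top\mathbf K\mathbf a\,\frac{\|b\|^2}{4T}.$$

Consequently

$$R_T(K,f)\le2\|f-\bar f_k\|^2+\frac{\mathbf a^\top\mathbf K\mathbf a}{2T}+\operatorname{tr}K(I+tK)^{-1}.$$

By Lemmas 3.7 and 3.6, the trace is $O(\ell_k^dV_k)$. Proposition 3.1 concludes. □

The last lemma controls the noise uniformly over kernels. It uses Maurey's random sparsification [16].

**Lemma 3.8.** *With probability tending to one, every $k\in\mathcal K_n(A)$ and every $\mathbf b\in\mathbb R^n$ satisfy, with $z=\mathbf K\mathbf b/\sigma$,*

$$\langle z,\xi\rangle^2\lesssim(1+D_k)\,(\log n)^d\,\big(|z|^2+\mathbf b^\top\mathbf K\mathbf b\big).$$

*Proof.* Condition on the design, and identify functions with their vectors of values at the $X_i$. Take $L=\lceil47d(A+2)\log n\rceil$ and $\Gamma=\{\nu:|\nu|_\infty\le n^A\}$. For $S\subset\Gamma$, let $P_S$ project $\mathbb C^n$ onto $\sum_{\nu\in S}F_\nu^L$.

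The real and imaginary parts of this space span a real space of dimension at most $2|S|L^d$. Hence $\mathbb Ee^{|P_S\xi|^2/4}\le2^{|S|L^d}$. There are at most $(3n^A)^{dj}$ sets $S$ of size $j$. By a union bound, with probability tending to one,

$$|\xi|^2\le2n\qquad\text{and}\qquad|P_S\xi|^2\lesssim(1+|S|)\log^dn\quad\text{for all }S\subset\Gamma. \tag{10}$$

We work on this event. Fix $k$ and $\mathbf b$, and put $\zeta(\omega)=\sum_ib_i\overline{e_\omega(X_i)}$. Then

$$Q:=\mathbf b^\top\mathbf K\mathbf b=\int|\zeta|^2\,d\Lambda,\qquad z=\sigma^{-1}\int\zeta(\omega)\,e_\omega\,\Lambda(d\omega).$$

For $\nu\in\Gamma$, let $z_\nu$ be the projection onto $F_\nu^L$ of $\sigma^{-1}\int_{\mathcal O_\nu}\zeta(\omega)e_\omega\,\Lambda(d\omega)$. Put $z'=\sum_{\nu\in\Gamma}z_\nu$. The Cauchy–Schwarz inequality, (9) and the definition of $\mathcal K_n(A)$ give

$$|z_\nu|^2\le t\Lambda(\mathcal O_\nu)\int_{\mathcal O_\nu}|\zeta|^2\,d\Lambda,\qquad|z-z'|^2\le tQ\big(k(0)e^{-2L}+n^{-2}\big)\lesssim\frac Qn.$$

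Draw an auxiliary set $S$ by keeping each $\nu\in\Gamma$ independently with probability $p_\nu$. Put $\tilde z=\sum_{\nu\in S}z_\nu/p_\nu$. Then $\mathbb E_S\tilde z=z'$ and $\mathbb E_S|S|\le D_k$. Moreover,

$$\mathbb E_S|\tilde z|^2\le|z'|^2+\sum_{0<p_\nu<1}\frac{|z_\nu|^2}{p_\nu}\le|z'|^2+Q\lesssim|z|^2+Q.$$

Since $\tilde z$ lies in the range of $P_S$, (10) gives

$$|\langle z',\xi\rangle|^2\le\mathbb E_S|\tilde z|^2\ \mathbb E_S|P_S\xi|^2\lesssim(|z|^2+Q)(1+D_k)\log^dn.$$

Finally, $|\langle z-z',\xi\rangle|^2\le|z-z'|^2|\xi|^2\lesssim Q$. □

## 4 Appendix

### 4.1 Properties of Besov spaces

We equip $B^s_{\tau,q}(\mathcal E)$ with the quasi-norm

$$\|f\|_{\mathbb L_\tau}+\big\|\big(2^{js}\omega_r(f,2^{-j})_\tau\big)_{j\ge0}\big\|_{\ell_q},$$

where $\omega_r$ is the modulus of smoothness of a fixed integer order $r>s$.

**Lemma 4.1.** *If $s'>0$, every $f\in B^s_{\tau,q}(\mathcal E,M)$ has a real 2-periodic extension $\sum_\nu h_\nu e_{\nu/2}$ such that*

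$$\sum_{|\nu|_\infty\ge l}|h_\nu|^2\lesssim M^2(1+l)^{-2s'}\qquad\text{for all }l\ge0.$$

*Proof.* The space $B^s_{\tau,q}(\mathcal E)$ embeds in $B^{s'}_{2,\infty}(\mathcal E)$, which admits a bounded extension operator to $\mathbb R^d$; see [7, 20]. Multiply the extension by a smooth cut-off that equals one on $\mathcal E$ and is supported in $(-\frac12,\frac32)^d$, and then periodize. The stated bound is the Fourier characterization of the periodic space $B^{s'}_{2,\infty}$. □

### 4.2 Random matrix bounds

**Proposition 4.1** (see [21]). *Let $H_1,\dots,H_n$ be independent positive semi-definite $m\times m$ matrices of norm at most $b$, with $\sum_i\mathbb EH_i\succeq c_0I$. Then*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iH_i\Big)\le c_0/2\Big)\le m\,e^{-c_0/(8b)}.$$

**Proposition 4.2** (see [10, Theorem 12.31]). *There is an absolute constant $C$ with the following property. Let $\Gamma\subset\mathbb Z^d$ have $N\ge2$ elements. Let $U_1,\dots,U_m$ be independent and uniform on $\mathcal E$, with $m\ge Cj\log^4N$. Then, with probability at least $1-N^{-\log^3N}$, every trigonometric polynomial $h$ with at most $j$ frequencies, all in $\Gamma$, satisfies*

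$$\sum_{i=1}^m|h(U_i)|^2\ge\frac m2\|h\|^2.$$
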